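# A Randomized Quasi-Polynomial Newton-Type Method for Well-Conditioned Delta-Convex and Generalized Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

We study systems $H(x)=0$ of $n$ equations in $n$ unknowns, where $H$ is bi-Lipschitz and delta-convex with a Lipschitz control function. Scale $H$ so that $H^{-1}$ is 1-Lipschitz, and let $\lambda$ bound the Lipschitz constants of $H$ and of the control function. We prove that a randomized predictor-corrector method reduces the residual by a factor $\varepsilon$, from any initial guess, in an expected $(n\lambda)^{O(\log n)}\log(1/\varepsilon)$ Newton steps. Averages of Jacobians are allowed to be singular. In particular, suppose that $Ax-B|Cx+c|=b$ has $s$ absolute values, is uniquely solvable for every $b$, and has condition number $\kappa$. It can then be solved to this accuracy in an expected $(ns\kappa)^{O(\log n)}\log(1/\varepsilon)$ arithmetic operations. The same bound holds for Katzenelson's classical path-following method, restarted with random end points.

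## 1. Introduction

Our main example is the system of nested absolute value equations

$$H(x)=Ax-B|z|-b=0,\qquad z=Cx+c+L|z|, \tag{1}$$

where $x,b\in\mathbb R^n$, $z,c\in\mathbb R^s$, and $L$ is strictly lower triangular. Absolute values act entrywise, so $z$ is an explicit function of $x$. The *depth* $d$ is the least integer with $|L|^d=0$. Every continuous piecewise affine system can be written in this way [4]. For $d=1$, equation (1) is the generalized equation $Ax-B|Cx+c|=b$. If (1) is uniquely solvable for every $b$, then $H^{-1}$ is piecewise affine and Lipschitz [5], and we call $\kappa=\operatorname{Lip}(H)\operatorname{Lip}(H^{-1})$ the condition number.

For $Ax-|x|=b$, Shi, Iqbal, Arif, and Khan [1] follow the generalized Newton step [2] by a corrector that averages the Jacobian over three points. They propose correctors with more points as future work. Their analysis starts from the nonsingularity of the averaged Jacobian. For their equation, this follows from unique solvability for every $b$ (see [3]). For (1) it does not, even when $n=2$ and $d=1$ (Example 1). We therefore ask how many points a corrector needs when the system is only known to be uniquely solvable and well conditioned.

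The efficiency results known to us assume more, such as norm or sign conditions [4, 6, 7], monotonicity [8], or smoothness [9]. If all averages of Jacobians are uniformly nonsingular, then the gradient sampling methods of [10, 11], applied to $\|H\|$, give polynomial bounds. This covers the equation of [1], for which we claim no better bound. Without such assumptions, one can follow the Newton path [12–14], but that may take exponentially many pivots (Example 2). We know of no earlier subexponential bound for well-conditioned systems (1), even for $d=1$.

In this paper, we show that quasi-polynomially many points suffice under Assumption 1 below. The difficulty is that $H$ can distort volume by a factor exponential in $n$. A random right-hand side might therefore typically have its solution close to many kinks. We show that a region in which $H$ bends in only $q$ directions has volume distortion only exponential in $q$. This forces the number of bending directions to halve on almost all of the image when we pass to a polynomially smaller scale. After $O(\log n)$ halvings, only a constant number remain.

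Random end points are familiar from the analysis of pivoting methods [15, 16], and control functions come from [17]. Lemma 1 is a quantitative relative of the results on singular sets of convex functions in [19, 20], and it uses Minty's change of variables [21]. The main new step is Lemma 3.

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $U(x,r)$ is an open ball. Cubes are half-open and parallel to the axes. Arithmetic is exact, and the constants in $O(\cdot)$ are absolute.

## 2. Proposed Method

**Assumption 1.** The map $H:\mathbb R^n\to\mathbb R^n$ and a known integer $\lambda\ge2$ satisfy

$$\|x-y\|\le\|H(x)-H(y)\|\le\lambda\|x-y\|\qquad\text{for all }x,y. \tag{2}$$

Moreover, there is a convex $\lambda$-Lipschitz function $\Phi$ such that $\Phi+e^TH$ is convex for every unit vector $e$.

Such an $H$ is called *delta-convex*, and $\Phi$ is a *control function*. The method never evaluates $\Phi$. Lemma 6 constructs one for every system (1).

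By (2) and invariance of domain, $H$ is a bijection. We denote its zero by $x^*$. The Jacobian $H'$ exists almost everywhere, and $\|H'\|\le\lambda$ and $\|(H')^{-1}\|\le1$ wherever it exists. Put

$$P=12n\lambda,\quad M=P^{24},\quad \Gamma=M^{3\log_2n},\quad m=\lceil\Gamma P^{70}\rceil,\quad N=\lceil P^{22}\ln(8m)\rceil. \tag{3}$$

We have not optimized these constants. Note that $P\ge48$.

Given $x^k$, let $\delta=\|H(x^k)\|$. Draw $u$ and $\xi$ independently and uniformly from the cubes of side $\delta/P$ centered at $x^k$ and at $0$, respectively. The Newton path is

$$x(t)=H^{-1}(y(t)),\qquad y(t)=(1-t)H(u)+t\xi,\qquad 0\le t\le1. \tag{4}$$

By (2),

$$\|\xi\|\le\delta/4,\qquad \|\xi-H(u)\|\le2\delta,\qquad \|x(t)-u\|\le2\delta t. \tag{5}$$

**The sampled corrector.** Put $\eta=4\delta/m$ and $p^0=u$. For $i=1,\dots,m$, draw $N$ independent points $p=p^{i-1}+\eta g$, with $g$ standard Gaussian, and take from each the Newton step

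$$p^+=p-H'(p)^{-1}\bigl(H(p)-y(i/m)\bigr). \tag{6}$$

Let $p^i$ be the point $p^+$ with the smallest $\|H(p^+)-y(i/m)\|$. The output is $p^m$.

**The exact corrector, for system (1).** A *cell* is a nonempty set on which $S=\operatorname{diag}(\operatorname{sign}z(x))$ takes a given value. It is defined by the sign conditions on the affine function $(I-LS)^{-1}(Cx+c)$, so it is convex and relatively open. On an $n$-dimensional cell,

$$H'=A-BS(I-LS)^{-1}C.$$

Let $\Sigma$ be the union of the cells of lower dimension. Suppose that the path spends time $\omega_j$ in its $j$th full-dimensional cell, and let $p_j$ be a point of that cell. Then

$$x(1)=u-\Bigl(\sum_j\omega_jH'(p_j)^{-1}\Bigr)\bigl(H(u)-\xi\bigr). \tag{7}$$

This is an exact quadrature rule with nodes $p_j$, and its value is the output.

Katzenelson's method [12] computes (7) by moving in the direction $v=(H')^{-1}(\xi-H(u))$ to the boundary of the current cell. Almost surely, the path misses any fixed finite union of affine subspaces of codimension two. Hence $\Sigma$ is a piece of a single hyperplane near each crossing point $p$, and the next cell is the one containing $p+hv$ for small $h>0$. Each node thus costs a number of arithmetic operations polynomial in $n$ and $s$. This corrector uses neither $m$ nor $N$.

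**Algorithm 1.**

> Step 1: choose $x^0\in\mathbb R^n$ and a tolerance $\varepsilon$, and put $k=0$.
>
> Step 2: put $\delta=\|H(x^k)\|$. If $\delta\le\varepsilon\|H(x^0)\|$, return $x^k$. Otherwise draw $u$ and $\xi$.
>
> Step 3 (predictor): compute $\hat x=u-H'(u)^{-1}H(u)$. If $H(\hat x)=0$, return $\hat x$.
>
> Step 4 (corrector): compute the output $p$ of one of the two correctors.
>
> Step 5: put $x^{k+1}=p$ if $\|H(p)\|\le\delta/2$, and $x^{k+1}=x^k$ otherwise. Increase $k$ and go to Step 2.

## 3. Convergence Analysis

Assumption 1 is in force up to the end of Theorem 2. For a set $U$, let $\partial\Phi(U)$ be the set of all subgradients of $\Phi$ at points of $U$. Define the *rank* $\rho(x,r)$ as the least dimension of a subspace $V$ such that

$$|(g-g')^Tw|\le\|w\|/P\qquad\text{for all }w\perp V\text{ and all }g,g'\in\partial\Phi(U(x,r)). \tag{8}$$

The rank is at most $n$, and it cannot increase when a ball is replaced by a ball inside it. The sets $\{x:\rho(x,r)\le q\}$ are closed, since the subspaces of a given dimension form a compact set.

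We first show that few balls have large rank.

**Lemma 1.** *For every cube $Q$ of side $\ell$, every $r>0$, and every integer $1\le q\le n$,*

$$\operatorname{vol}\{x\in Q:\rho(x,r)\ge q\}\le\bigl(P^2\sqrt{r/\ell}\,\bigr)^q\operatorname{vol}Q. \tag{9}$$

*Proof.* Let $D(x)$ be the convex hull of $\partial\Phi(U(x,r))$. For a set $I$ of $q$ coordinates, let $v_I(x)$ be the $q$-dimensional volume of the projection of $D(x)$ onto these coordinates.

Suppose that $\rho(x,r)\ge q$. Then $D(x)$ does not lie within distance $1/(2P)$ of any affine subspace of dimension less than $q$. We can therefore choose $g_0,\dots,g_q\in D(x)$, each at distance more than $1/(2P)$ from the affine hull of its predecessors. Their simplex has $q$-dimensional volume at least $(2P)^{-q}/q!$. By the Cauchy–Binet formula,

$$\sum_Iv_I(x)\ge(2P)^{-q}/q!. \tag{10}$$

Next, fix $I$ and fix the coordinates of $x$ outside $I$. Consider the $\sigma$-compact set

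$$Z=\{(x_I,g_I):x\in Q,\ g\in D(x)\}\subset\mathbb R^{2q}.$$

The subdifferential is monotone and bounded by $\lambda$. Hence

$$(x-x')^T(g-g')\ge-4\lambda r\qquad\text{for }g\in D(x),\ g'\in D(x'). \tag{11}$$

Replace the variable $g_I$ by $\zeta=x_I+(\ell/\lambda)g_I$, which ranges within a cube of side $3\ell$. If two points of $Z$ have the same $\zeta$, then (11) gives $\|x_I-x_I'\|^2\le4r\ell$. Therefore

$$\operatorname{vol}Z\le(\lambda/\ell)^q(3\ell)^q\bigl(2\sqrt{r\ell}\,\bigr)^q.$$

By Fubini's theorem, the mean of $v_I$ over $Q$ is at most $(6\lambda\sqrt{r/\ell})^q$. Now (9) follows from (10), Markov's inequality, and $\binom nq q!\le n^q$. $\square$

Next, we show that a small rank limits the distortion of volume.

**Lemma 2.** *Let $V$ satisfy (8), and let $H$ be differentiable at $p$ and $p'$.*

*(a) If $w\perp V$ and $p,p+w\in U(x,r)$, then $\|H(p+w)-H(p)-H'(p)w\|\le\|w\|/P$.*

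*(b) If $p,p'\in U(x,r/P^2)$, then $|\det H'(p')|\le2\lambda^{\dim V}|\det H'(p)|$.*

*Proof.* (a) For a unit vector $e$, put $\varphi(t)=\Phi(p+tw)$ and $\psi(t)=e^TH(p+tw)$. Take $g_0\in\partial\Phi(p)$ and $g_1\in\partial\Phi(p+w)$. Since $\varphi+\psi$ and $\varphi-\psi$ are convex,

$$|\psi(1)-\psi(0)-\psi'(0)|\le\varphi(1)-\varphi(0)-\varphi'_+(0)\le(g_1-g_0)^Tw\le\|w\|/P.$$

Maximize over $e$.

(b) Take $w\perp V$ with $\|w\|=r/2$. Applying (a) at both points and using (2), we get

$$\|(H'(p')-H'(p))w\|\le2\|w\|/P+2\lambda\|p-p'\|\le3\|w\|/P.$$

Thus $H'(p)^{-1}H'(p')$ stretches vectors in $V^\perp$ by at most $1+3/P$, and vectors in $V$ by at most $\lambda$. Apply Hadamard's inequality in an orthonormal basis adapted to $V$, and use $(1+3/P)^n\le2$. $\square$

For a cube $Q$ with center $x_Q$ and side $\ell$, put $\rho(Q)=\rho(x_Q,P^3\ell)$. Lemma 2(b) then applies on a neighborhood of the closure of $Q$, with $\dim V=\rho(Q)$. Call $Q$ *bad* if $\rho(Q)\ge12$, and *good* otherwise.

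The *children* of $Q$ are the $M^n$ cubes of side $\ell/M$ that partition it. The rank of a child is at most that of its parent. By the area formula, the volume of the image of a measurable set $E$ is

$$\nu(E)=\operatorname{vol}H(E)=\int_E|\det H'|.$$

**Lemma 3.** *Let $Q_0$ be any cube, and let $E_j$ be the union of its bad descendants of generation $j\ge0$. Then*

$$\nu(E_j)\le\Gamma M^{-2j}\nu(Q_0). \tag{12}$$

*Proof.* Put $\alpha=3\log_2M$. Give a bad cube the weight $f(Q)=\rho(Q)^\alpha$, and a good cube the weight $0$. We claim that

$$\sum_{Q'\text{ child of }Q}f(Q')\nu(Q')\le M^{-2}f(Q)\nu(Q). \tag{13}$$

If $Q$ is good, so are its children, and both sides vanish. Let $Q$ be bad, with side $\ell$, and put $q=\max\{12,\lceil\rho(Q)/2\rceil\}$.

Every point $x$ of a child $Q'$ satisfies $\rho(x,P^4\ell/M)\ge\rho(Q')$. By Lemma 1, the children of rank at least $q$ occupy a fraction at most $(P^4M^{-1/2})^q=P^{-8q}$ of the volume of $Q$. By Lemma 2(b) and $\rho(Q)\le2q$, their share of $\nu(Q)$ is at most

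$$2\lambda^{\rho(Q)}P^{-8q}\le2P^{-6q}\le2M^{-3}.$$

Each of them has weight at most $f(Q)$. Every other bad child has rank at most $\rho(Q)/2$, and hence weight at most $2^{-\alpha}f(Q)=M^{-3}f(Q)$. Since $3M^{-3}\le M^{-2}$, this proves (13).

Now iterate (13). Bad cubes have weight at least $1$, and $f(Q_0)\le n^\alpha=\Gamma$. $\square$

**Lemma 4.** *If $y$ is uniform on a cube $T$ of side $\sigma$, then for every $r>0$,*

$$\Pr\bigl[\rho(H^{-1}(y),r)\ge12\bigr]\le3\Gamma M^2(r/\sigma)^2. \tag{14}$$

*Proof.* Tile $\mathbb R^n$ by cubes of side $\ell=\sigma/P^2$, and keep the tiles $Q_0$ that meet $H^{-1}(T)$. Their images are disjoint and lie in a cube of side $\sigma+2\lambda\sqrt n\,\ell\le(1+1/n)\sigma$. Hence

$$\sum_{Q_0}\nu(Q_0)\le3\sigma^n. \tag{15}$$

The claim is trivial for $r>\sigma$. Otherwise, choose $j\ge0$ with $\sigma M^{-j-1}<r\le\sigma M^{-j}$. If $x$ lies in a good cube $Q$ of generation $j$, then $U(x,r)\subset U(x_Q,P^3\ell M^{-j})$, so $\rho(x,r)\le11$. By (12) and (15), the probability in (14) is at most $3\Gamma M^{-2j}$, which gives the claim. $\square$

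The next result shows that the sampled step works wherever the rank is small.

**Lemma 5.** *Let $\bar x=H^{-1}(y)$, $\|H(x)-y\|\le\eta$, and $\rho(\bar x,P\eta)\le11$. Let $p=x+\eta g$ with $g$ standard Gaussian, and let $p^+=p-H'(p)^{-1}(H(p)-y)$. Then $\|H(p^+)-y\|\le\eta/2$ with probability at least $P^{-22}$.*

*Proof.* Let $V$ satisfy (8) on $U(\bar x,P\eta)$, with $\dim V\le11$. Write $\bar x-p=v+w$ with $v\in V$ and $w\perp V$. The vectors $v$ and $w$ are independent, and $\|\bar x-x\|\le\eta$ by (2).

In an orthonormal basis of $V$, the coordinates of $v/\eta$ are independent normal variables with variance $1$ and means in $[-1,1]$. Each has modulus at most $1/(32\lambda^2)$ with probability at least $1/(80\lambda^2)$. By Markov's inequality, $\|w\|\le(1+\sqrt{2n})\eta$ with probability at least $1/2$. Thus, with probability at least $\frac12(80\lambda^2)^{-11}\ge P^{-22}$,

$$\|v\|\le\eta/(8\lambda^2),\qquad\|w\|\le3\sqrt n\,\eta.$$

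On this event, $p$ and $p+w$ lie in $U(\bar x,P\eta)$. We have

$$H'(p)(p^+-\bar x)=\bigl[H(\bar x)-H(p+w)-H'(p)v\bigr]+\bigl[H(p+w)-H(p)-H'(p)w\bigr].$$

By (2) and Lemma 2(a),

$$\|H(p^+)-y\|\le\lambda\|p^+-\bar x\|\le\lambda\bigl(2\lambda\|v\|+\|w\|/P\bigr)\le\eta/2.\qquad\square$$

We can now prove the main result.

**Theorem 1.** *Under Assumption 1, each iteration of Algorithm 1 with the sampled corrector finds $x^*$ or halves the residual with probability at least $1/2$. Hence, for every $x^0$ and $0<\varepsilon\le1/2$, the algorithm stops after an expected*

$$(n\lambda)^{O(\log n)}\log(1/\varepsilon)$$

*evaluations of $H$ and $H'$ and linear solves. If $H$ is piecewise affine and $\varepsilon=0$, it almost surely returns $x^*$ after finitely many iterations.*

*Proof.* Fix $x^k$ and put $t_i=i/m$. We first bound the probability that

$$\rho(x(t_i),P\eta)\le11\qquad\text{for }i=1,\dots,m \tag{16}$$

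fails.

By Lemma 1 with $q=1$, we have $\rho(u,\delta P^{-7})=0$ except with probability $1/P\le1/48$. For $t_i\le P^{-8}$, (5) gives $U(x(t_i),P\eta)\subset U(u,\delta P^{-7})$. This deals with the start of the path.

For $t_i>P^{-8}$, given $u$, the point $y(t_i)$ is uniform on a cube of side $t_i\delta/P\ge\delta P^{-9}$. By Lemma 4, the probability that (16) fails for some such $i$ is at most

$$m\cdot3\Gamma M^2\Bigl(\frac{4P^{10}}m\Bigr)^2=\frac{48\,\Gamma P^{68}}m\le\frac1{48}.$$

Now condition on $u$ and $\xi$ satisfying (16). Suppose that $\|H(p^{i-1})-y(t_{i-1})\|\le\eta/2$, which holds for $i=1$. By (5), $\|H(p^{i-1})-y(t_i)\|\le\eta$. By Lemma 5, $\|H(p^i)-y(t_i)\|\le\eta/2$ except with probability $\exp(-NP^{-22})\le1/(8m)$.

The total failure probability is at most $1/48+1/48+1/8<1/2$. If nothing fails, then

$$\|H(p^m)\|\le\|\xi\|+\eta/2\le\delta/2.$$

The expected number of iterations is therefore at most $2\lceil\log_2(1/\varepsilon)\rceil$. Each uses $O(mN)=(n\lambda)^{O(\log n)}$ evaluations and solves.

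If $H$ is piecewise affine, then $H(u)=H'(u)(u-x^*)$ at all points of differentiability near $x^*$. The predictor thus returns $x^*$ once $\delta$ is small enough. $\square$

The same lemmas bound the number of nodes in the exact quadrature rule.

**Theorem 2.** *Let $H$ have the form (1), with depth $d$, and satisfy Assumption 1. Put $K=(s+1)^d$. From any $x^k\ne x^*$, the exact corrector reduces the residual by a factor of at least $4$, and the expected number of nodes in (7) is at most*

$$1+2K\Gamma P^{39}\bigl(1+\ln(KP^3)\bigr)\le K\ln(2K)\,(n\lambda)^{O(\log n)}. \tag{17}$$

*Proof.* The first claim follows from (5). Below, "area" means $(n-1)$-dimensional measure.

*The area of $\Sigma$.* The components of $z$ split into $d$ levels, each depending only on $x$ and on lower levels. Along a line, each level splits every existing interval into at most $s+1$ parts. Since $\Sigma$ has volume zero, almost every line parallel to an axis meets it in at most $K$ points. Projecting onto the $n$ coordinate hyperplanes gives

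$$\operatorname{area}(\Sigma\cap Q)\le nK\operatorname{vol}(Q)/\operatorname{side}(Q)\qquad\text{for every cube }Q. \tag{18}$$

*The area of $H(\Sigma)$.* On a facet with unit normal $e$ and adjacent Jacobian $J$, the map $H$ multiplies area by $|\det J|\,\|J^{-T}e\|\le|\det J|$. For a good cube $Q$, Lemma 2(b) and (18) give

$$\operatorname{area}H(\Sigma\cap Q)\le\frac{2nK\lambda^{11}\nu(Q)}{\operatorname{side}(Q)}\le\frac{KP^{11}\nu(Q)}{\operatorname{side}(Q)}. \tag{19}$$

Let $T$ be a cube of side $\sigma$, and take the tiles $Q_0$ of side $\ell=\sigma/P^2$ from the proof of Lemma 4. Since $\operatorname{vol}\le\nu$, (12) and (18) show that $\operatorname{area}(\Sigma\cap E_j)\to0$. Thus the maximal good cubes among $Q_0$ and its descendants cover $\Sigma\cap Q_0$ up to area zero. Those of generation $j+1$ lie in $E_j$. By (12) and (19),

$$\operatorname{area}H(\Sigma\cap Q_0)\le\frac{KP^{11}\nu(Q_0)}{\ell}\Bigl(1+\sum_{j\ge0}\Gamma M^{-2j}M^{j+1}\Bigr)\le\frac{3K\Gamma P^{35}\nu(Q_0)}\ell.$$

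Summing over the tiles and using (15), we obtain

$$\operatorname{area}(H(\Sigma)\cap T)\le K\Gamma P^{38}\sigma^{n-1}. \tag{20}$$

*The number of crossings.* Fix $u\notin\Sigma$, and put $a=\delta/P$ and $t_*=\operatorname{dist}(u,\Sigma)/(2\delta)$. By (5), there is no crossing before time $t_*$. The point $y(t)$ is uniform on a cube $T_t$ of side $ta$.

Let $F$ be the image of an $(n-1)$-dimensional cell, with unit normal $e$. If its hyperplane contains $H(u)$, then the segment almost surely misses $F$. Otherwise, the values of $\xi$ for which the segment meets $F$ are parametrized by

$$\xi=H(u)+(y-H(u))/t,\qquad y\in F\cap T_t.$$

The Jacobian of this map of $(t,y)$ is $t^{-n}|e^T(\xi-H(u))|\le2\delta t^{-n}$. Summing over $F$ and using (20), the expected number of crossings given $u$ is at most

$$\int_{\min\{t_*,1\}}^1\frac{2\delta\,\operatorname{area}(H(\Sigma)\cap T_t)}{(ta)^n}\,dt\le2K\Gamma P^{39}\max\{0,\ln(1/t_*)\}. \tag{21}$$

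*The distance from $u$ to $\Sigma$.* Suppose that the $2n$ segments of length $\sqrt n\,h$ leaving $u$ along the axes all miss $\Sigma$. Then the cell of $u$ contains their convex hull, and hence $U(u,h)$. Therefore

$$\Pr[\operatorname{dist}(u,\Sigma)<h]\le2n^{3/2}Kh/a.$$

It follows that $\Pr[t_*<t]\le KP^3t$. The mean of $\max\{0,\ln(1/t_*)\}$ is thus at most $1+\ln(KP^3)$. The number of nodes exceeds the number of crossings by one, so (21) gives (17). $\square$

It remains to find a control function for (1). The recursion below is a standard difference-of-convex decomposition; compare [18].

**Lemma 6.** *Let $\beta_i$ be the norm of the $i$th column of $B$, and $\gamma_i$ the norm of the $i$th row of $C$. The map (1) has the control function $\Phi=\beta^T(I-2|L|)^{-1}|z|$, whose Lipschitz constant is at most*

$$W=\beta^T(I-2|L|)^{-1}(I-|L|)^{-1}\gamma.$$

*Proof.* Define recursively $h_i=\sum_{j<i}|L_{ij}|\varphi_j$ and $\varphi_i=2h_i+|z_i|$. Then $\Phi=\sum_i\beta_i\varphi_i$.

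Suppose that $\varphi_j\pm|z_j|$ are convex for $j<i$. Then $h_i\pm z_i$ are convex. So are their mean $h_i$ and their maximum $h_i+|z_i|$. Hence $\varphi_i\pm|z_i|$ are convex. By induction this holds for all $i$, and so $\Phi$ and $\Phi+e^TH$ are convex for every unit vector $e$.

The Lipschitz constants of the $z_i$ are bounded by the entries of $(I-|L|)^{-1}\gamma$, which gives $W$. $\square$

**Corollary 1.** *Let (1) be uniquely solvable for every $b$, and let $0<\varepsilon\le1/2$. After scaling $H$, Algorithm 1 with either corrector reduces the residual by the factor $\varepsilon$, from any initial guess, with the following expected numbers of arithmetic operations.*

*(a) If $d=1$, and $\kappa$ is the product of known upper bounds for $\operatorname{Lip}(H)$ and $\operatorname{Lip}(H^{-1})$, the number is $(ns\kappa)^{O(\log n)}\log(1/\varepsilon)$.*

*(b) If a known $w\ge1$ bounds $\operatorname{Lip}(H^{-1})$ and the moduli of the entries of $A,B,C,L$, the number is $(nsw)^{O(d\log n)}\log(1/\varepsilon)$.*

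*Proof.* Multiply $H$ by the known bound for $\operatorname{Lip}(H^{-1})$, so that the left inequality in (2) holds.

In case (a), remove the constant absolute values and merge those that have the same zero hyperplane. This does not change $H$. Across the $i$th remaining hyperplane, the Jacobian jumps by a matrix of norm $2\beta_i\gamma_i$. Hence $\beta_i\gamma_i\le\kappa$ and $W\le s\kappa$, and we may take $\lambda=\lceil s\kappa\rceil+1$.

In case (b), $|L|^d=0$ gives $W\le(nsw)^{O(d)}$. Also $\operatorname{Lip}(H)\le\|A\|+W$, so we may take $\lambda=(nsw)^{O(d)}$.

Now apply Theorems 1 and 2. $\square$

*Remark 1.* Part (b) covers bijective ReLU networks from $\mathbb R^n$ to $\mathbb R^n$. If the depth is polylogarithmic, and the size, weights, and inverse Lipschitz constant are polynomial, then inversion takes an expected quasi-polynomial number of arithmetic operations per digit. The individual layers need not be invertible.

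## 4. Numerical Examples

The following examples are exact and can be checked by hand. We report no machine experiments. We write $t_+=\max\{t,0\}$.

*Example 1 (the averaged Jacobian can be singular).* Consider

$$2x_1+(|x_1|-9|x_2|)_+=b_1,\qquad 2x_2+(|x_2|-9|x_1|)_+=b_2.$$

Since $(|p|-|q|)_+=\frac12|p+q|+\frac12|p-q|-|q|$, this has the form (1) with $d=1$ and $s=6$. The left side maps each of the sets $|x_1|\ge9|x_2|$ and $|x_2|\ge9|x_1|$ bijectively onto itself, and it equals $2x$ elsewhere. So the system is uniquely solvable for every $b$.

Take $b=(-87,20)$ and $x=(10,1)$. The Newton predictor is $y=(1,10)$, and the corrector matrix of [1] is

$$H'(x)+2H'\Bigl(\frac{x+y}2\Bigr)+H'(y)=\begin{pmatrix}3&-9\\0&2\end{pmatrix}+4I+\begin{pmatrix}2&0\\-9&3\end{pmatrix}=\begin{pmatrix}9&-9\\-9&9\end{pmatrix}.$$

This matrix is singular. Corollary 1(a) nevertheless applies.

*Example 2 (Theorem 2 needs randomization).* In the spirit of Murty's example [22], let

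$$H_1=x_1-1,\qquad H_{j+1}=x_{j+1}-\tfrac12|x_j|+4^{-j}\quad(1\le j<n).$$

Here $d=1$ and $\kappa\le3$. Take the fixed end points $u=(-1,4^{-1},\dots,4^{1-n})$ and $\xi=0$. Along the path, the numbers $w_j=4^{j-1}x_j$ satisfy $w_{j+1}=2|w_j|-1$, while $w_1$ runs from $-1$ to $1$. The path therefore visits all $2^n$ orthants, and (7) has at least $2^{n-1}$ nodes.

*Example 3 (Theorem 1 needs a square system).* For $v\in\{-1,1\}^n$, put

$$\psi(x)=(1-2\|x-v\|_1)_+,\qquad G_v(x)=\bigl(x-\psi(x)v,\ 1-\psi(x)\bigr)\in\mathbb R^{n+1}.$$

The point $x$ is an affine function of $G_v(x)$, and $G_v$ is bi-Lipschitz with constants polynomial in $n$. Lemma 6 does not use squareness, and it gives a control function with a polynomial Lipschitz constant. The only zero of $G_v$ is $v$.

However, $G_v(x)=(x,1)$ outside the set $\|x-v\|_1\le1/2$, and these $2^n$ sets are disjoint. Suppose that $v$ is uniformly random and a method evaluates $G_v$ and its Jacobian at $q$ points, including its output. It then reaches a residual below $1$ with probability at most $q2^{-n}$. Thus one extra equation makes the number of evaluations exponential.

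## 5. Conclusion

For square bi-Lipschitz delta-convex systems with $\lambda$ polynomial in $n$, a randomized corrector with quasi-polynomially many points gives global linear convergence in expectation. For generalized absolute value equations with polynomially many absolute values, it is enough to have unique solvability for every right-hand side and a polynomial condition number. The constants in (3) make the sampled corrector a theoretical device, whereas the exact corrector uses only as many nodes as the path requires. We do not know whether the factor $\log n$ in the exponent can be removed.

## Data Availability

No data were used.
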